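# The number of control parameters needed for friction-optimal annealing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the near-equilibrium theory of Barzegar, Hamze, Amey and Machta, the error of an annealing run of duration $T$ is set by $L^2/T$, where $L$ is the length of the schedule in the friction metric. We determine how far linear control parameters can reduce $L$ when their conjugate forces may be chosen freely. For overdamped Langevin dynamics with smooth energies on a torus of dimension at least two, three parameters come arbitrarily close to the Wasserstein bound, which no number of parameters can beat. For a given accuracy, the same two extra forces serve an entire compact family of problems. Two parameters can miss the bound by an arbitrarily large factor. For $N$ Ising spins with Metropolis dynamics and $O(\log N)$ auxiliary spins, three parameters give $L^2=O(N)$ for all initial and final energies, which is optimal in the worst case. Two parameters, with the extra one required to be nonnegative, can need exponential length. The forces we construct are not claimed to be efficiently computable.

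## I. Introduction

Population annealing and annealed importance sampling carry a set of replicas from an easy Gibbs distribution to a hard one. Barzegar, Hamze, Amey and Machta [1] studied schedules that vary several control parameters at once. They argued that near equilibrium the scaled free energy variance $\rho_f$ is the action of the schedule in the friction metric of Sivak and Crooks [2], so that the best schedules are geodesics. The corresponding variance formula for slow annealed importance sampling has since been proved under ergodicity and regularity assumptions [3].

Reference [1] treats the control parameters as given, and suggests that fields and constraint penalties may be useful additions to temperature. An added parameter never lengthens the geodesic. Here we ask how much can be gained in this way, and how many parameters it takes.

The two extremes are understood. With one parameter, the length can be exponentially large [4,5]. With full control of the energy function, the optimum for Langevin dynamics is given by the Wasserstein distance $W_2$ between the endpoints [6–8]. Between them lies partial control, in which the schedule is confined to a finite-dimensional family. Its cost has been computed in particular models [9] and studied through the geometry of that family as a submanifold [10]. We know of no earlier result bounding the number of parameters needed to approach full control. Expanding the optimal energy function in a basis suggests that this number should grow with the accuracy and with the complexity of the problem.

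We show that for Langevin dynamics on a torus of dimension $d\ge2$, with arbitrary smooth forces allowed, the number is exactly three. One parameter plays the role of inverse temperature. The others start and end at zero, so they trace a closed loop. A loop in a plane need not revisit any point, and we use this freedom to imitate the optimal path. A loop in a line must retrace its values, and this gives the lower bound. We also prove analogues for Ising spins with Metropolis dynamics, the setting of the simulations in Ref. [1]. There the upper bound uses a few auxiliary spins, and the exponential lower bound assumes a nonnegative extra parameter.

Several ingredients are borrowed. Labelling distributions by an auxiliary variable comes from simulated tempering [11], and steering a variable with a parabolic bias comes from umbrella sampling [12]. Layered conductors and oscillating test fields are standard in homogenization [13]. The path used for spins is the noising path of diffusion models [14]. The lower bounds are inspired by the mountain-climbing problem [15] and the horizontal chord theorem.

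Section II expresses the friction length in terms of fluxes. Section III gives the three-parameter construction and Sec. IV the lower bounds for two parameters. Section V treats spins, and Sec. VI discusses the scope of the results. A homogenization lemma is proved in the Appendix.

## II. Friction length

### A. Schedules and dynamics

Let $E_0$ and $E_1$ be the initial and final dimensionless energies, with Gibbs distributions $\pi_0$ and $\pi_1$. Put $H=E_1-E_0$ and $E_\beta=E_0+\beta H$. A linear family with $k$ parameters that contains both energies can be written as

$$
E(\sigma,\lambda)=E_\beta(\sigma)-\sum_{i=1}^{k-1}h_iX_i(\sigma),\qquad \lambda=(\beta,h)\in\mathbb R^k. \tag{1}
$$

Ordinary cooling from infinite temperature is the case $E_0=0$. A *schedule* is a piecewise $C^1$ path $\lambda(s)$ from $(0,0)$ to $(1,0)$. It need not be monotone. We write $\pi\propto e^{-E}$ for the current Gibbs distribution.

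We use two dynamics. The first is the Langevin equation $d\sigma=-\nabla E\,dt+\sqrt2\,dW$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with all energies and forces smooth. The second is Metropolis dynamics for Ising spins, with each flip attempted at unit rate, so that time is counted in sweeps. Their Dirichlet forms are

$$
D_\pi(\phi)=\int|\nabla\phi|^2\pi
\qquad\text{and}\qquad
D_\pi(\phi)=\sum_{\{\sigma,\sigma'\}}\min\{\pi(\sigma),\pi(\sigma')\}\,[\phi(\sigma)-\phi(\sigma')]^2,
$$

where the sum is over edges of the hypercube.

In the convention of Ref. [1], the friction tensor $\zeta$ is twice the time-integrated equilibrium covariance of the conjugate forces, and $\rho_f=\int_0^T\dot\lambda\cdot\zeta\dot\lambda\,dt$. Optimizing the speed along a given path yields

$$
\rho_f=\frac{L^2}{T},\qquad L=\int\sqrt{\dot\lambda\cdot\zeta\dot\lambda}\;ds .
$$

All our theorems concern $L$. We denote by $L_k$ its infimum over the forces $X_1,\dots,X_{k-1}$ and over schedules.

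### B. Fluxes and full control

For a function $f$ of total mass zero, let $\|f\|_\pi=\sup_\phi\int f\phi\,/\sqrt{D_\pi(\phi)}$, with sums replacing integrals for spins. The time integral in $\zeta$ inverts the generator, and $\dot\pi/\pi$ is the centered force in the direction $\dot\lambda$. Hence

$$
L=\sqrt2\int\|\dot\pi\|_\pi\,ds,\qquad
\left|\frac{d\langle\phi\rangle}{ds}\right|\le\|\dot\pi\|_\pi\sqrt{D_\pi(\phi)}. \tag{2}
$$

We call $\|\dot\pi\|_\pi$ the *speed*. By Thomson's principle, $\|f\|_\pi^2$ is the least cost of a flux $J$ with $\operatorname{div}J=-f$. On the torus the cost is $\int|J|^2/\pi$. For spins it is the sum over edges of $J^2$ divided by the conductance $\min\{\pi(\sigma),\pi(\sigma')\}$.

On the torus we also use a matrix-valued conductivity $B(\sigma)$, and set

$$
\|f\|_B^2=\min\Big\{\int J\cdot B^{-1}J:\ \operatorname{div}J=-f\Big\}.
$$

If $B\ge cB'$ then $\|f\|_B\le c^{-1/2}\|f\|_{B'}$. For $B=\mathrm{Id}$ this is the $H^{-1}$ norm, which is at most $\|f\|_\infty$. It follows that $\|f\|_B$ is Lipschitz in $(f,B)$ in the supremum norm, on any set where $f$ and $B^{-1}$ are bounded.

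We need the Benamou–Brenier theorem in its smooth form [16,17]. For smooth positive densities on $\mathbb T^d$, the distance $W_2(\pi_0,\pi_1)$ is the infimum of $\int_0^1(\int|v_t|^2\mu_t)^{1/2}dt$ over smooth positive paths $\mu_t$ joining them, with smooth velocities satisfying $\partial_t\mu+\operatorname{div}(\mu v)=0$. This gives the known bound [8]

$$
L_1\ge L_2\ge L_3\ge\dots\ge L_\infty:=\sqrt2\,W_2(\pi_0,\pi_1). \tag{3}
$$

## III. Three parameters

**Theorem 1.** *Consider Langevin dynamics on $\mathbb T^d$ with $d\ge2$. Let $\mathcal F$ be a set of smooth pairs $(E_0,E_1)$ that is compact in the supremum norm, and let $\varepsilon>0$. There are two smooth forces $X_1,X_2$ such that every pair in $\mathcal F$ has a schedule with*

$$
L\le\sqrt2\,W_2(\pi_0,\pi_1)+\varepsilon .
$$

*The schedule consists of three straight segments, with $\beta$ nondecreasing and $h_1,h_2\ge0$. In particular, $L_3=L_\infty$ for every smooth pair.*

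The idea is to divide the torus into tiny cells and draw many thin slabs in each. Every slab is labelled by a point $t$ of a nearly optimal path. The slab widths record the density at $t$, and the slab orientations record the direction of flow. The parameters $h$ select the label that carries the probability. Moving probability between slabs of one cell costs almost nothing, so only the large-scale transport remains.

Since $\varepsilon$ is arbitrary, it suffices to bound the integrated speed by $W_2+5\varepsilon$.

### A. Reference paths

Fix a pair in $\mathcal F$ and a smooth path $(\mu_t,v_t)$ whose Benamou–Brenier length is less than $W_2+\varepsilon$. Let $p(t,\sigma)$ be the ratio of $\mu_t$ to the normalized Gibbs density of $E_t$. Then $p$ is smooth and positive, and

$$
\mu_t\propto p(t,\cdot)\,e^{-E_t},\qquad p(0,\cdot)=p(1,\cdot)=1. \tag{4}
$$

Call a unit vector $\omega$ *rational* if it is parallel to an integer vector. There are finitely many rational directions, and continuous weights $c_\omega(t,\sigma)\ge0$ summing to one, such that

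$$
A=\sum_\omega c_\omega\,\omega\omega^{\mathsf T}\ \text{ is positive definite},\qquad v\cdot A^{-1}v<|v|^2+\varepsilon^2 .
$$

To see this at a single point $(t,\sigma)$, take $A=(1-\alpha)\omega\omega^{\mathsf T}+(\alpha/d)\,\mathrm{Id}$, first with $\alpha$ small and then with $\omega$ close to $v/|v|$. Any $\omega$ works if $v=0$. The inequality persists nearby. A finite partition of unity combines these choices, because $v\cdot A^{-1}v$ is convex in $A$.

The flux $\mu v$ now gives

$$
\int_0^1\|\partial_t\mu_t\|_{\mu_tA}\,dt<W_2(\pi_0,\pi_1)+2\varepsilon . \tag{5}
$$

Keep $p$ and $A$ fixed, vary the pair $(E_0,E_1)$, and define $\mu_t$ by Eq. (4). Both sides of Eq. (5) vary continuously, so it holds in a neighborhood of the original pair. By compactness, finitely many choices of $(p,c_\omega)$, say $\ell$ of them, cover $\mathcal F$.

Place these choices on the consecutive intervals $[i,i+1]$, $0\le i<\ell$, of the $t$ axis. Outside $[0,\ell]$ put $p=1$ and $A=\mathrm{Id}/d$. At integers, use the weights from either side. The resulting $p$ is Lipschitz in $t$ and equals one at the integers. The functions $p$, $1/p$ and $A^{-1}$ are bounded.

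### B. Forces and schedule

The construction depends on numbers $K$, $m$ and $\eta$. We take $\eta\to0$ first, then $m\to\infty$, then $K\to\infty$. In this section $C$ depends only on $\mathcal F$ and the reference paths. Constants in estimates involving $\eta$ may also depend on $K$ and $m$.

Let $t_a=a/m$ range over $[-1,\ell+1]$, with $a$ an integer. A subscript $a$ on $p$, $c_\omega$ or $A$ means evaluation at $t_a$. For each direction $\omega$, choose a primitive integer vector $k_\omega\perp\omega$, with signs chosen so that parallel vectors are equal. This is where $d\ge2$ is used.

Choose distinct offsets $z_{a\omega}\in\mathbb R/\mathbb Z$. In a second torus, whose coordinate $y$ describes position within a cell, define the slabs

$$
S_{a\omega}(\sigma)=\{y\in\mathbb T^d:\ k_\omega\cdot y-z_{a\omega}\in[0,\eta\,p_a(\sigma)c_{a\omega}(\sigma)]\pmod 1\}.
$$

For small $\eta$, this slab has volume $\eta p_ac_{a\omega}$, and slabs with the same normal are disjoint. For nonparallel normals, $k\cdot y$ and $k'\cdot y$ are independent and uniform modulo one. All overlaps together therefore have volume $O(\eta^2)$.

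Set

$$
x_a=(M-t_a^2,\ 2t_a),\qquad M=\frac2K\log\frac1\eta .
$$

Define $X(\sigma,y)=x_a$ if $y$ lies in a slab with label $a$, using the smallest label on overlaps. Put $X=0$ outside the slabs.

Write $h=rK(1,t)$. A pair served by the interval $[i,i+1]$ uses the following schedule.

1. With $\beta=0$ and $t=i$, raise $r$ from $0$ to $1$.
2. With $r=1$ and $\beta=t-i$, raise $t$ from $i$ to $i+1$.
3. With $\beta=1$ and $t=i+1$, lower $r$ from $1$ to $0$.

Along it, for small $\eta$,

$$
h\cdot x_a=rK\,[M+t^2-(t-t_a)^2]\ge0. \tag{6}
$$

Let $w(\sigma,y)\propto e^{-E_\beta(\sigma)+h\cdot X(\sigma,y)}$ be normalized on $\mathbb T^d\times\mathbb T^d$. A bar denotes integration over $y$. Define the *homogenized speed* $g(s)$ by

$$
g^2=\inf\Big\{\iint\frac{|j|^2}{w}:\ j\in L^2,\ \operatorname{div}_yj=0,\ \operatorname{div}_\sigma\bar j=-\partial_s\bar w\Big\}. \tag{7}
$$

The following lemma, proved in the Appendix, converts $X$ into ordinary smooth forces.

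**Lemma 1.** *Let $X(\sigma,y)$ be bounded and measurable, and let $X^\delta$ be its mollification at scale $\delta$. Fix a schedule and use the forces $X^\delta(\sigma,n\sigma)$, with $n$ a positive integer. The speed is bounded uniformly in $s$, $\delta$ and $n$. Wherever the schedule is differentiable,*

$$
\limsup_{\delta\to0}\ \limsup_{n\to\infty}\ \|\dot\pi\|_\pi\le g(s).
$$

### C. Conduction along the slabs

Define

$$
\Theta=\eta\sum_ae^{h\cdot x_a},\qquad \theta=\frac{\Theta}{1+\Theta},\qquad
q_a=\frac{e^{-rK(t-t_a)^2}}{\sum_be^{-rK(t-t_b)^2}} .
$$

By Eq. (6), $\Theta$ is nondecreasing in $r$ and is of order $\eta^{1-2r}$.

Let $\eta\tilde p_a(\sigma)$ be the volume assigned to label $a$, and let $b(\sigma)$ be the volume outside the slabs. These do not depend on $\lambda$, and they satisfy $\tilde p_a=p_a+O(\eta)$ and $b=1+O(\eta)$. We have

$$
\bar w=\frac{e^{-E_\beta}P}{Z},\qquad P=(1-\theta)b+\theta\sum_aq_a\tilde p_a,\qquad Z=\int e^{-E_\beta}P .
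$$

For small $\eta$, both $P$ and $Z$ lie between $1/C$ and $C$. Outside the slabs, $w=(1-\theta)e^{-E_\beta}/Z$. On the region with label $a$, it equals $w_a=\theta q_ae^{-E_\beta}/(\eta Z)$.

A flux $J(\sigma)$ with $\operatorname{div}J=-\partial_s\bar w$ can be lifted to Eq. (7) in two ways. The first is $j=J$. By Eq. (6), $w$ is nowhere smaller than its value outside the slabs, so

$$
g\le\|\partial_s\bar w\|_{B_0},\qquad B_0=\frac{(1-\theta)e^{-E_\beta}}{Z}\,\mathrm{Id}. \tag{8}
$$

The second sends the flux along the slabs. Put

$$
B_1=\frac{\theta e^{-E_\beta}}{Z}\sum_aq_ap_aA_a,\qquad \xi=B_1^{-1}J,\qquad
j=\sum_{a,\omega}w_a\,(\xi\cdot\omega)\,\omega\,\mathbf 1_{S_{a\omega}} .
$$

Then $\operatorname{div}_yj=0$ because $\omega\perp k_\omega$, and $\bar j=B_1\xi=J$. Away from overlaps, the cost at $\sigma$ is at most

$$
\sum_{a,\omega}\eta\,w_ap_ac_{a\omega}(\xi\cdot\omega)^2=\xi\cdot B_1\xi=J\cdot B_1^{-1}J .
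$$

Every $w_a$ is of order $\theta/\eta$, so the overlaps add $O(\eta\theta|\xi|^2)$. Since $B_1\ge(\theta/C)\,\mathrm{Id}$, this is a relative error $O(\eta)$. Thus

$$
g\le(1+O(\eta))\,\|\partial_s\bar w\|_{B_1}. \tag{9}
$$

One of $\theta$ and $1-\theta$ is at least $1/2$. Equations (8) and (9) therefore give, along the whole schedule,

$$
g\le C\,\|\partial_s\bar w\|_\infty . \tag{10}
$$

### D. Length of the schedule

Let $Q=\sum_aq_ap_a$. As $m\to\infty$, $Q$ and its first derivatives in $r$ and $t$ converge uniformly to those of $\mathbb E\,p(\tau,\sigma)$. Here $\tau$ has density proportional to $e^{-rK(\tau-t)^2}$ on $[-1,\ell+1]$. In this limit,

$$
\partial_rQ=-\operatorname{Cov}\big(K(\tau-t)^2,\,p(\tau,\sigma)\big),\qquad
\partial_tQ=2rK\operatorname{Cov}\big(\tau,\,p(\tau,\sigma)\big). \tag{11}
$$

*First and third segments.* Here $\beta$ is fixed, so Eq. (10) gives $g\le C\|\partial_rP\|_\infty$, where

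$$
\partial_rP=(\partial_r\theta)\Big(\sum_aq_a\tilde p_a-b\Big)+\theta\sum_a(\partial_rq_a)\tilde p_a .
$$

The function $\theta$ is monotone in $r$, lies in $[0,1]$, and is $O(\eta^{1/3})$ for $r\le1/3$. Hence

$$
\limsup_{\eta\to0}\int_0^1g\,dr\le C\sup_{1/3\le r\le1}\big(\|Q-1\|_\infty+\|\partial_rQ\|_\infty\big).
$$

Since $t$ is an integer, $|p(\tau,\sigma)-1|\le C|\tau-t|$. By Eq. (11), the right side is at most $CK^{-1/2}$ after $m\to\infty$. These segments therefore contribute nothing in the limit.

*Second segment.* At $r=1$, both $1-\theta$ and $\partial_t\theta=\theta(1-\theta)\,\partial_t\log\Theta$ are $O(\eta)$. Thus $P\to Q$ and $\partial_tP\to\partial_tQ$ uniformly as $\eta\to0$.

Now let $m\to\infty$ and then $K\to\infty$. At each noninteger $t$, uniformly in $\sigma$,

$$
Q\to p,\qquad \partial_tQ\to\partial_tp,\qquad \sum_aq_ap_aA_a\to pA .
$$

Equation (11) and the Lipschitz bound on $p$ keep $\partial_tQ$ bounded as $K\to\infty$. Consequently $\partial_t\bar w\to\partial_t\mu$ and $B_1\to\mu A$, with $\partial_t\bar w$ and $B_1^{-1}$ bounded. By dominated convergence, the integral of the right side of Eq. (9) tends to the left side of Eq. (5).

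*Conclusion.* These estimates are uniform over $\mathcal F$, because its energies are uniformly bounded. We can therefore fix $K$, $m$ and $\eta$ so that $\int g\,ds<W_2+3\varepsilon$ for every pair. Lemma 1 and the reverse Fatou lemma then give, for any finite set of pairs, common values of $\delta$ and $n$ at which the integrated speed is below $W_2+4\varepsilon$.

The forces are bounded uniformly in $\delta$ and $n$. For each of the $\ell$ schedules, the integrated speed is therefore Lipschitz on $\mathcal F$, with a constant independent of $\delta$ and $n$. The distance $W_2$ is uniformly continuous on $\mathcal F$. Taking the finite set to be a sufficiently fine net gives the bound $W_2+5\varepsilon$ for every pair. This proves Theorem 1. ∎

## IV. Two parameters

**Theorem 2.** *Consider Langevin dynamics on $\mathbb T^d$ with $d\ge1$.*

*(a) For every $\varepsilon\in(0,1)$ there is a smooth pair with $L_\infty\le\varepsilon$ and $L_2\ge1/30$. For this pair, every two-parameter schedule with $h\ge0$ has $L\ge1/\varepsilon$, whatever the extra force.*

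*(b) There is a smooth pair with $E_0=0$ and $L_2>L_\infty$.*

Both parts rest on one observation. If $\mu$ and $\nu$ are the Gibbs distributions at $(\beta,h)$ and $(\beta+b,h)$, then

$$
\nu=e^{-bH}\mu/z \tag{12}
$$

for a constant $z$. The extra force does not appear in this relation.

### A. An obstruction in a half-plane

The next lemma holds for both dynamics.

**Lemma 2.** *Let $U$ and $V$ be disjoint sets of configurations, with $H\le10$ on $U$ and $H\ge-10$ on $V$. Let $0\le\phi\le\mathbf 1_U$ and $0\le\psi\le\mathbf 1_V$. Suppose that for some $G\ge1$ and $\Gamma>0$, and every positive distribution $\pi$,*

$$
D_\pi(\phi)\le\Gamma^2\,\pi(H\le-10G),\qquad D_\pi(\psi)\le\Gamma^2\,\pi(H\ge10G).
$$

*Take any extra force, and any path in $h\ge0$ from $(\beta_0,0)$ to $(\beta_1,0)$ with $\beta_0<\beta_1$. If $\langle\phi\rangle\ge0.85$ at the start and $\langle\psi\rangle\ge0.85$ at the end, then $L\ge3^{G/2}/(10\Gamma)$.*

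*Proof.* Let the *first leg* run until $\langle\phi\rangle$ first equals $3/4$. Let the *last leg* begin when $\langle\psi\rangle$ last equals $3/4$. Since $\phi+\psi\le1$, both legs exist and they are disjoint subsets of the plane.

Suppose the maximum height $h_*$ of the last leg is at least that of the first. We claim that the horizontal ray to the right of any point $\lambda$ of the first leg meets the last leg.

Extend the last leg down to $(\beta_1,-1)$. It then joins the bottom and top of the strip $-1\le h\le h_*$. Form a second curve that comes from the far left along $h=-1/2$, rises to $(\beta_0,0)$, follows the first leg to $\lambda$, and leaves along the ray. This curve crosses the strip from left to right, so the two curves meet. The only possible meeting is between the ray and the last leg, which proves the claim.

Thus every distribution $\mu$ on the first leg is related to some $\nu$ on the last leg by Eq. (12), with $b>0$. If instead the first leg is higher, the mirror argument supplies such a $\mu$ for every $\nu$ on the last leg.

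For any such pair, $\mu(U)\ge3/4$ and $\nu(V)\ge3/4$. Therefore

$$
\frac34\le\nu(V)\le\frac{e^{10b}}{z}\,\mu(V)\le\frac{e^{10b}}{4z},\qquad
\frac34\le\mu(U)\le ze^{10b}\,\nu(U)\le\frac{ze^{10b}}4 .
$$

Both $z$ and $1/z$ are thus at most $e^{10b}/3$, which forces $e^{10b}\ge3$. It follows that

$$
\mu(H\le-10G)\le ze^{-10Gb}\le3^{-G},\qquad \nu(H\ge10G)\le z^{-1}e^{-10Gb}\le3^{-G}.
$$

On the lower leg, the Dirichlet form of the corresponding test function is therefore at most $\Gamma^23^{-G}$ throughout. Its mean changes by at least $1/10$ along that leg. Equation (2) gives the result. ∎

### B. An unbounded ratio

We now prove Theorem 2(a). Lemma 2 does not cover a schedule that repeatedly crosses the axis $h=0$. We will add distant wells that make the intermediate points of this axis expensive to visit.

All functions in the example depend only on $x=\sigma_1\in[-1/2,1/2)$, although the extra force is unrestricted. Put $\delta=\varepsilon/32$ and

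$$
U=\{|x+2\delta|\le3\delta/2\},\qquad V=-U,\qquad F=\{|x|\ge1/4\}.
$$

Choose a smooth $\phi$ with $0\le\phi\le\mathbf 1_U$ and $\phi=1$ on $|x+2\delta|\le\delta$. Put $\psi(x)=\phi(-x)$ and $\Gamma=\|\phi'\|_\infty$. Take $G\ge1$ large enough that $3^{G/2}/(10\Gamma)\ge1/\varepsilon$.

Let $H$ be a smooth odd periodic function with $|H|\le10G$ and the following properties.

- On $U$ we have $H\le10$, with equality on $|x+2\delta|\le\delta/2$.
- On $\delta\le|x+2\delta|\le3\delta/2$ we have $H=-10G$.
- There are intervals in $F$ on which $H$ equals $0$, $10G$ and $-10G$.

The hypotheses of Lemma 2 on $U$, $V$, $\phi$ and $\psi$ then hold.

Let $f_U$ be a smooth probability density supported in $|x+2\delta|\le\delta/2$, and put $f_V(x)=f_U(-x)$. Let $f_0$, $f_+$ and $f_-$ be smooth probability densities supported in the three intervals in $F$. For small $\kappa>0$, define

$$
f=f_U+f_V+f_0+\kappa(f_++f_-+1),\qquad E_\beta=-\log f+(\beta-\tfrac12)H .
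$$

As $\kappa\to0$, the endpoints become proportional to $e^{\pm5}f_U+e^{\mp5}f_V+f_0$. These limits differ by reflecting mass through a distance of at most $5\delta$. We can therefore fix $\kappa$ so that

$$
L_\infty\le8\delta\le\varepsilon,\qquad \langle\phi\rangle_{\pi_0}\ge0.99,\qquad\langle\psi\rangle_{\pi_1}\ge0.99 .
$$

Lemma 2 immediately gives $L\ge1/\varepsilon$ for schedules with $h\ge0$.

Now allow any schedule. Suppose that $\pi(F)>1/20$ at some point. Relative to $\pi_0$, mass at least $0.04$ has then moved a distance at least $1/8$. The Wasserstein bound gives $L\ge\sqrt2/40>1/30$.

Suppose instead that $\pi(F)\le1/20$ throughout. At a point of the axis with $u=\beta-1/2$, the terms $f_U$ and $f_V$ have unnormalized weights $e^{-10u}$ and $e^{10u}$. The three distant terms have total weight $1+2\kappa\cosh(10Gu)$. This is at least the smaller of the first two weights, and at least the weight of the constant term. The larger of the first two terms therefore has probability at least $1-3/20$.

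Hence every visit to the axis is of one of two kinds. Either $\beta<1/2$ and $\langle\phi\rangle\ge0.85$, or $\beta>1/2$ and $\langle\psi\rangle\ge0.85$. The corresponding sets of times are closed, disjoint and nonempty.

Between the last visit of the first kind and the next visit of the second kind, $h$ has a constant sign. After changing the signs of $h$ and $X$ if necessary, Lemma 2 applies to this arc. It gives $L\ge1/\varepsilon>1/30$, which proves part (a). ∎

### C. Cooling from infinite temperature

For part (b) we use a standard fact [18]. If $\gamma$ is a smooth periodic function with mean zero, $|\gamma|<1/4$ and $|\gamma'|<1$, then the images $\mu_t$ of the uniform distribution under $x\mapsto x+t\gamma(x)$ form the unique constant-speed $W_2$ geodesic from $\mu_0$ to $\mu_1$.

Let $\Delta=1/100$. Choose $\gamma=\Delta$ on $[-\Delta,\Delta]$, apart from a small nonzero bump supported in $(0,\Delta/4)$. Put $E_0=0$ and $H=-\log\mu_1$.

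Within $[0,\Delta]$, the density $\mu_t$ equals one outside $I_t=[t\Delta,t\Delta+\Delta/4]$. For $t>0$ it is nonconstant on $I_t$. In particular $H=0$ on $[0,\Delta]$. However, for every $s\in[0,1/2]$, the ratio $\mu_{s+1/2}/\mu_s$ is nonconstant on $[0,\Delta]$. This is seen on $I_s$ when $s>0$, and on $I_{1/2}$ when $s=0$.

Suppose that a sequence of two-parameter schedules has $L\to L_\infty$. Parametrize each on $[0,1]$ with speed at most $W_2(\mu_0,\mu_1)+o(1)$. By the Arzelà–Ascoli theorem and uniqueness, the Gibbs paths converge to $\mu_t$ in $W_2$, uniformly in $t$.

For each schedule, $h(s+1/2)-h(s)$ takes opposite values at $s=0$ and $s=1/2$. It therefore vanishes at some $s_n$. The distributions $\mu^{(n)}$ and $\nu^{(n)}$ at $s_n$ and $s_n+1/2$ satisfy Eq. (12) with some $b_n$. Pass to a subsequence with $s_n\to s$.

Choose $\min H<c_1<c_2<\max H$. If $b_n\to+\infty$ along a subsequence, then

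$$
\mu^{(n)}(H<c_1)\,\nu^{(n)}(H>c_2)\le e^{-b_n(c_2-c_1)}\to0 .
$$

This is impossible, since both limits have positive densities. The case $b_n\to-\infty$ is symmetric. Hence $b_n$ has a finite limit point $b$, and $\mu_{s+1/2}/\mu_s\propto e^{-bH}$. The ratio is then constant on $[0,\Delta]$, a contradiction. ∎

## V. Ising spins

A finite configuration space has no room for arbitrarily small cells. We store the label instead in a few *auxiliary spins*. These follow Metropolis dynamics like the others and may appear in the extra forces, but they do not appear in $E_0$ or $E_1$.

**Theorem 3.** *Consider $N$ Ising spins with Metropolis dynamics. There is a number $n\le\frac12\log_2N+4$ of auxiliary spins for which the following hold.*

*(a) For all $E_0$ and $E_1$, there are two extra forces and a schedule with $h_1,h_2\ge0$ such that $L\le C\sqrt N$, where $C$ is an absolute constant.*

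*(b) If the mean number of up spins differs by $\alpha N$ between $\pi_0$ and $\pi_1$, then $L\ge2\alpha N/\sqrt{N+n}$ for any number of parameters.*

*(c) For large $N$ there are energies $E_0,E_1$ of size $O(N)$ such that every two-parameter schedule with $h\ge0$ has $L\ge3^{N/2}$, whatever the extra force.*

### A. A sequence of distributions

Let $\ell=\lceil2\sqrt N\rceil$, $n=\lceil\log_2(2\ell+1)\rceil$ and $m=2^n-1=O(\sqrt N)$. Number the auxiliary configurations $a=0,\dots,m$ along a Gray code, so that consecutive labels differ by one flip. The configurations with a given label form a *layer*.

For $0\le a\le\ell$, obtain $\mu_a$ from $\pi_0$ by flipping each spin independently with probability $p_a=a^2/(2\ell^2)$. Then $\mu_\ell$ is uniform. Continue with the corresponding sequence for $\pi_1$ in reverse order, and repeat $\pi_1$ until $\mu_m=\pi_1$.

We claim that for any distribution of the form $\pi(\sigma,a)=q_a\mu_a(\sigma)$,

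$$
\|\mu_{a+1}\otimes\delta_{a+1}-\mu_a\otimes\delta_a\|_\pi^2\le\frac{2e}{\min(q_a,q_{a+1})}. \tag{13}
$$

Call the two distributions $\mu$ and $\mu'$, where $\mu'$ is the noisier one. After removing the factor $\min(q_a,q_{a+1})$, we may use the conductances $\min\{\mu(\sigma),\mu'(\sigma)\}$ between the layers and those of $\mu'$ within its layer. If $\mu=\mu'$, direct transfer costs one.

Otherwise, suppose first that the noise is applied to a point mass. Both distributions are then products, with flip probabilities $p<p'$. Our choice of $p_a$ gives $(p'-p)^2/[p'(1-p')]\le4/\ell^2\le1/N$, so

$$
\sum_\sigma\frac{\mu^2}{\mu'}=\Big(1+\frac{(p'-p)^2}{p'(1-p')}\Big)^N\le e .
$$

Move the mass $\mu(\sigma)$ directly into the layer of $\mu'$. This costs $\sum\mu^2/\min(\mu,\mu')\le1+e$. Then rearrange it into $\mu'$ within that layer. Metropolis dynamics for a product distribution has spectral gap at least one, so this costs at most $\sum(\mu-\mu')^2/\mu'\le e-1$. The two fluxes use different edges, so the total cost is at most $2e$.

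In general, average these fluxes over the configuration to which the noise is applied. The cost $J^2/c$ is jointly convex and decreasing in $c$, and each conductance is a concave function of the distributions. Averaging therefore preserves the bound, which proves Eq. (13).

### B. The schedule

Add constants so that $E_i=-\log\pi_i$ for $i=0,1$. Put $u_a=-\log\mu_a-E_0$, so that $u_0=0$ and $u_m=H$. For large $M$, define

$$
X_1(\sigma,a)=-u_a(\sigma)-Ma^2,\qquad X_2(\sigma,a)=H(\sigma)/m+2Ma .
$$

Set $h=r(1,t)$ and $\beta=t/m$. Raise $r$ from $0$ to $1$ at $t=0$, raise $t$ to $m$, and lower $r$ to $0$. Up to a constant, the energy is

$$
E_0+(1-r)\frac tmH+ru_a+rM(a-t)^2 .
$$

*Second segment.* Here $\pi=q_a\mu_a$ with $q_a\propto e^{-M(a-t)^2}$. The tails $Q_a=\sum_{b>a}q_b$ increase with $t$, and

$$
\dot\pi=\sum_{a<m}\dot Q_a\,(\mu_{a+1}\otimes\delta_{a+1}-\mu_a\otimes\delta_a).
$$

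For $M\ge1$, the ratio $q_{b+1}/q_b$ falls by a factor of at least $e^2$ with each increase of $b$. Hence $Q_a\le2q_{a+1}$ if $q_{a+1}\le q_a$, and $1-Q_a\le2q_a$ otherwise. By Eq. (13), the integrated speed is at most

$$
\sum_{a<m}\int_0^1\sqrt{\frac{4e}{\min(Q,1-Q)}}\;dQ=O(m).
$$

*First segment.* With $\tau=rM\in[0,M]$, we have $\pi\propto\pi_0(\sigma)\,e^{-\tau(a^2+u_a/M)}$. We first justify taking $M\to\infty$.

For large $M$, the function $a^2+u_a/M$ is bounded, vanishes at $a=0$, and increases by at least $1/2$ per layer. Thus $|\dot\pi(\sigma,a)|=O(\pi(\sigma,a))=O(e^{-\tau/2})$ for $a\ge1$. Route this change to layer zero along the Gray code, where every edge used has conductance at least $\pi(\sigma,a)$. The remaining imbalance is $O(e^{-\tau/2})$, and the conductances in layer zero are bounded below.

The speed is therefore $O(e^{-\tau/4})$. The constants in this estimate depend on the instance but not on $M$. By dominated convergence, the length tends to that of the path $\pi_0(\sigma)q_a$, with $q_a\propto e^{-\tau a^2}$ and $0\le\tau<\infty$.

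For this limiting path, use the flux $\pi_0(\sigma)\dot Q_a$ between layers $a$ and $a+1$. Its cost is $\sum_a\dot Q_a^2/q_{a+1}$, which does not depend on the instance. Put $W=\min(m,1+\tau^{-1/2})$. Since $\dot Q_a\le0$ and $q_{a+1+j}\le q_{a+1}e^{-\tau j^2}$,

$$
|\dot Q_a|\le\sum_{b>a}b^2q_b\le C\,q_{a+1}W(a+1+W)^2,
$$

with $C$ absolute. The squared speed is thus at most $CW^2\sum_{b\ge1}q_b(b+W)^4$. This is at most $CW^6$ for $\tau\le1$ and at most $Ce^{-\tau}$ for $\tau\ge1$. Since $\int_0^1W^3d\tau=O(m)$, the limiting length is $O(m)$.

*Third segment.* This has the same form as the first, with $E_1$, $u_a-H$ and $m-a$ in place of $E_0$, $u_a$ and $a$. Choosing $M$ large enough proves part (a).

### C. Lower bounds

For part (b), let $\phi$ count the up spins among the original $N$. Bounding each conductance by the mean of its two probabilities gives $D_\pi(\phi)\le(N+n)/2$. The claim follows from Eq. (2).

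For part (c), use the functions $H$, $\phi$ and $\psi$ of Sec. IV B, with $x=\sum_i\sigma_i/(2N)$, $\delta=1/32$ and $G=N$. For $N>64$, every edge on which $\phi$ changes has an endpoint where $H=-10G$. Likewise, every edge on which $\psi$ changes has an endpoint where $H=10G$. Lemma 2 therefore applies with $\Gamma=\|\phi'\|_\infty/\sqrt N$, and the auxiliary spins do not affect this bound.

Let $f_U$ and $f_V$ be the uniform distributions on the configurations with $|x+2\delta|\le\delta/2$ and $|x-2\delta|\le\delta/2$, respectively. Set

$$
E_\beta=-\log\big(f_U+f_V+e^{-5N}2^{-N}\big)+(\beta-\tfrac12)H .
$$

Both endpoint energies are $O(N)$. At $\beta=0$, the three terms have weights $e^5$, $e^{-5}$ and at most one, so $\langle\phi\rangle>0.99$. In the same way, $\langle\psi\rangle>0.99$ at $\beta=1$. For large $N$ we have $10\Gamma\le1$, and Lemma 2 gives $L\ge3^{N/2}$. ∎

## VI. Summary and Discussion

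Within the friction tensor formalism of Ref. [1], the benefit of added control parameters ends at three for Langevin dynamics on a torus of dimension at least two. With three parameters, the infimum of $T\rho_f$ over smooth forces and schedules is $2W_2^2$, the value for full control. With two it can be larger by any factor. Any general positive lower bound on the cost of partial control with three or more parameters must therefore restrict the forces as well as their number.

For spins with a few auxiliary spins, two nonnegative penalty parameters in addition to $\beta$ always give $T\rho_f=O(N)$, with $T$ in sweeps. A single such penalty can leave $T\rho_f$ exponentially large.

These results describe the limits of the formalism and do not supply a fast sampler. The forces in Theorem 1 are built from nearly optimal transport paths and oscillate on very short scales. Those in Theorem 3 involve sums over all configurations. We have also not bounded how large $T$ must be before the friction approximation becomes accurate for these schedules.

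We do not know whether a bounded number of parameters suffices in one dimension, or whether the auxiliary spins can be removed from Theorem 3(a). For applications, the main open question is how the required number of parameters grows when the forces must be local or slowly varying.

## Appendix: Proof of Lemma 1

The forces $X^\delta(\sigma,n\sigma)$ are bounded uniformly in $\delta$ and $n$. Along a fixed schedule, $\pi$ is therefore bounded below and $\dot\pi$ is bounded. This gives the uniform bound on the speed. It also gives $\|f\|_\pi\le C\|f\|_{H^{-1}}$, with $C$ independent of $\delta$ and $n$.

Fix $s$ and a field $j$ admissible in Eq. (7). Let $j^\delta$ be its mollification in both variables, and let $w^\delta$ be the two-scale density defined by $X^\delta$. Then $\operatorname{div}_yj^\delta=0$, and $\operatorname{div}_\sigma\bar j^\delta$ is the mollification of $-\partial_s\bar w$.

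As $\delta\to0$, we have $j^\delta\to j$ in $L^2$ and $X^\delta\to X$ boundedly almost everywhere. Hence

$$
\iint\frac{|j^\delta|^2}{w^\delta}\to\iint\frac{|j|^2}{w},\qquad
R^\delta:=\partial_s\bar w^\delta+\operatorname{div}_\sigma\bar j^\delta\to0\quad\text{in }L^2. \tag{A1}
$$

Now fix $\delta$. For any smooth $\Phi(\sigma,y)$, the functions $\Phi(\sigma,n\sigma)$ converge weakly in $L^2$ to $\bar\Phi$, as a Fourier expansion in $y$ shows. Applying this to the partition function and its derivative gives, uniformly in $\sigma$,

$$
\pi(\sigma)=w^\delta(\sigma,n\sigma)+o(1),\qquad \dot\pi(\sigma)=\partial_sw^\delta(\sigma,n\sigma)+o(1).
$$

Take the flux $J_n(\sigma)=j^\delta(\sigma,n\sigma)$. Since $\operatorname{div}_yj^\delta=0$, its divergence is $(\operatorname{div}_\sigma j^\delta)(\sigma,n\sigma)$. The residual $\dot\pi+\operatorname{div}J_n$ has mean zero and converges weakly in $L^2$ to $R^\delta$. It therefore converges strongly in $H^{-1}$.

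The triangle inequality gives

$$
\|\dot\pi\|_\pi\le\Big(\int\frac{|J_n|^2}{\pi}\Big)^{1/2}+C\,\|\dot\pi+\operatorname{div}J_n\|_{H^{-1}} .
$$

As $n\to\infty$, the right side tends to $(\iint|j^\delta|^2/w^\delta)^{1/2}+C\|R^\delta\|_{H^{-1}}$. Let $\delta\to0$ using Eq. (A1), and take the infimum over $j$. ∎
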